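# Rounded Click Efficiency: Minimax Optimal Ranking under Unknown Monotone Abandonment

Claude

*Autonomous unpublished manuscript*

## Abstract

Sorting ads or documents by Click Efficiency (CE) maximizes expected utility in the cascade click model, but it needs the abandonment probability of every entity. We ask how well one can rank knowing only that abandonment does not increase with perceived relevance. Suppose this holds within each of $w$ classes of entities, such as ads and documents, and that a known range for abandonment determines every CE value up to a factor $\kappa$. We prove that the best worst-case ratio between the optimal utility and the expected utility of a randomized ranking is exactly

$$\rho_w(\kappa)=\frac{w\kappa}{\kappa-1}\,\ln\Big(1+\frac{\kappa-1}{w}\Big).$$

The ratio is attained by a single sort, which we call *Rounded Click Efficiency (RCE)*. Every deterministic ranking that keeps identical entities adjacent loses the full factor $\kappa$ in the worst case. With $N$ entities in one class and no known range, the best ratio is $\ln N+O(\ln\ln N)$ for randomized rankings and $(1+o(1))N/\ln N$ for deterministic ones. If monotonicity is dropped as well, these become $N/4+O(\sqrt N)$ and $N$. For ads, we give an auction that is truthful in expectation, uses no abandonment probabilities, and has a welfare ratio arbitrarily close to $\rho_w(\kappa)$. Finally, if the range is known and monotonicity holds only up to a factor $\beta<\kappa$, the best ratio is exactly $\beta\rho_w(\kappa/\beta)$.

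## 1. Introduction

A user reading a ranked list may click an entity, give up, or move on. Balakrishnan and Kambhampati [3] treat ads and documents together in this model. An entity has a utility $U$, a click probability or *perceived relevance* $C$, and an abandonment probability $\gamma$. They show that the best list is sorted by the Click Efficiency $UC/(C+\gamma)$.

Of the three parameters, $\gamma$ is the least accessible. A log records where a user clicked, but a session without a click does not show where the user left. The taxonomy in [3] explains the familiar rankings as guesses for this parameter. The guess $\gamma=0$ gives the Probability Ranking Principle (PRP), and $\gamma=k-C$ gives ranking by expected profit. The authors consider the second guess more plausible, since attractive results should drive fewer users away.

That reasoning suggests that $\gamma$ falls as $C$ rises, but it does not single out a formula. This leads to our question: *how should one rank if only the direction of the dependence is trusted, and how much is lost?* We consider two kinds of knowledge:

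1. **Monotonicity:** Among entities of the same class, higher perceived relevance never comes with higher abandonment. Different classes may follow unrelated curves.
2. **Range:** Abandonment probabilities lie in a known interval, which leaves an uncertainty factor $\kappa$ in each CE value.

We propose to compute CE at the lowest possible abandonment and round it down to a randomly shifted geometric grid. Ties are broken by a random order of the classes, and then by perceived relevance. With the right grid width, this RCE ranking loses at most the factor $\rho_w(\kappa)$. We prove that no ranking does better, for any number of classes and any range. For $\kappa=10$ the factor is about $2.56$ for documents alone and $3.79$ for ads mixed with documents. CE with any fixed guess of the abandonment curve can lose a factor of $10$.

**Ad Placement:** Both the CE prices of [3] and the VCG prices depend on abandonment probabilities. We combine RCE with a pricing rule that does not. The resulting auction is truthful in expectation whatever these probabilities are.

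**Noise:** Abandonment is unlikely to be an exact function of perceived relevance. We allow monotonicity to fail by a bounded factor, and show that a narrower grid is then exactly optimal.

Our contributions to ranking are:

1. The RCE ranking, and a matching lower bound for all randomized rankings.
2. The exact worst-case loss from showing one list to a known population of users with different monotone abandonment curves in a given range.
3. Asymptotically tight ratios, including leading constants, when the range or both assumptions are removed.
4. The exact ratio under a known range and approximate monotonicity.

For ad placement we contribute a truthful-in-expectation auction that approaches the optimal ratio for welfare. A variant does the same for search engine profit, given independent regular priors on the values.

Section 2 discusses earlier work and Section 3 defines the model. Section 4 presents RCE and its optimality. Section 5 examines what each assumption is worth. Section 6 treats auctions, Section 7 treats noise, and Section 8 lists open problems. Proofs that are only sketched in the text are given in full in the Appendix.

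## 2. Related Work

For known parameters, the optimal sort is due to Aggarwal *et al.* [1], Kempe and Mahdian [8], and Balakrishnan and Kambhampati [3]. The last of these works leaves the estimation of abandonment to future research. Farina and Gatti [7] bound the equilibrium inefficiency of auctions that ignore continuation probabilities. Cascading bandits [10] learn click parameters over many sessions, whereas our guarantees apply to a single session.

The closest ranking results concern uncertain patience. Chen, Li and Yang [6] obtain a $1/e$ fraction of the revenue of a clairvoyant, when the attention span has a known distribution with increasing failure rate. Brubach *et al.* [4] solve the case of known entity-dependent hazard rates and give a $1/2$-approximation for any known span distribution. They also show that no constant ratio is possible for an adversarial span. In these results the unknown quantity is one number, unaffected by what is shown. Here every entity has its own unknown abandonment probability. We know of no earlier minimax analysis of this problem.

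Rounding to a randomly shifted geometric grid is an established technique. Our use of it follows Matuschke, Skutella and Soto [11], who round weights to powers of two to make matchings robust against an unknown cardinality bound. Their guarantee $1/\ln 4$ equals $1/\rho_1(2)$ and comes from the same integral. Kobayashi and Takazawa [9] show a large advantage of randomized over deterministic strategies for the analogous knapsack game. What is new here is that rounding makes ordinal knowledge of abandonment usable, and that the resulting constant is exactly optimal.

Our payments use the resampling and rebate idea of Babaioff, Kleinberg and Slivkins [2]. The profit guarantee uses the virtual values of Myerson [12].

## 3. Click Model

There are $N$ entities. Entity $i$ has a known utility $U_i>0$, a known perceived relevance $C_i\in(0,1]$, and a known class in $\{1,\dots,w\}$. On viewing entity $i$, the user does one of the following, independently of the past:

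1. Clicks it and stops, with probability $C_i$.
2. Abandons the list, with probability $\gamma_i\in[0,1-C_i]$.
3. Continues, with the remaining probability.

We call the vector $\gamma$ a *profile*. Write $a_i=U_iC_i$, $\mu_i=C_i+\gamma_i$ and $CE_i=a_i/\mu_i$. The expected utility of a list $\pi$ is

$$V_\gamma(\pi)=\sum_i a_i\prod_{j\text{ above }i}(1-\mu_j),$$

and $OPT_\gamma=\max_\pi V_\gamma(\pi)$. Appending an entity never reduces utility, so it suffices to consider permutations.

A profile is **monotone** if $C_i\ge C_j$ implies $\gamma_i\le\gamma_j$ whenever $i$ and $j$ are in the same class. Both $\gamma=0$ and $\gamma=k-C$ are monotone.

A **range** consists of numbers $c\ge0$ and $0\le\underline\gamma<\overline\gamma$ with $c+\underline\gamma>0$ and $c+\overline\gamma<1$. Knowing the range means knowing that $C_i\ge c$ and $\underline\gamma\le\gamma_i\le\overline\gamma$ for all $i$. Its uncertainty factor is

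$$\kappa=\frac{c+\overline\gamma}{c+\underline\gamma}.$$

For example, click probabilities of at least $0.02$ and abandonment between $0.03$ and $0.48$ give $\kappa=10$. A profile is **admissible** if it is monotone and lies in the range.

It is convenient to make the user's decisions in advance. Let the *stop set* $S$ contain each entity $i$ independently with probability $\mu_i$. The following representation is standard; compare [5].

**Lemma 1.** *Let $e$ be the first member of $S$ in $\pi$. Then $V_\gamma(\pi)=\mathbb E[CE_e]$ and $OPT_\gamma=\mathbb E[\max_{i\in S}CE_i]$, where an empty $S$ contributes zero.*

*Proof.* We have $e=i$ with probability $\mu_i\prod_{j\text{ above }i}(1-\mu_j)$, which gives the first identity. The list sorted by CE attains the maximum for every $S$. □

## 4. Optimal Ranking under Unknown Abandonment

A ranking algorithm sees the utilities, perceived relevances, classes and range. It does not see the profile, which is fixed independently of the algorithm's random choices. Our problem is the following.

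*Choose a random list $\pi$ so as to minimize the ratio*

$$\sup\ \frac{OPT_\gamma}{\mathbb E[V_\gamma(\pi)]},$$

*where the supremum is over all sets of entities and all admissible profiles.*

Define the optimistic scores and the grid width by

$$\theta_i=\frac{U_iC_i}{C_i+\underline\gamma},\qquad \lambda=1+\frac{\kappa-1}{w}.$$

The **RCE ranking** is computed in three steps.

1. Draw $\xi$ uniformly from $[0,1)$. Independently draw a uniformly random order of the classes.
2. Round each score down to $\hat\theta_i=\lambda^{\xi+\lfloor\log_\lambda\theta_i-\xi\rfloor}$.
3. Sort by decreasing $\hat\theta_i$. Break ties by the class order, then by decreasing $C_i$, then by index.

**Theorem 1.** *For every set of entities and every admissible profile, RCE satisfies $OPT_\gamma\le\rho_w(\kappa)\,\mathbb E[V_\gamma(\pi)]$, where*

$$\rho_w(\kappa)=\frac{\kappa\ln\lambda}{\lambda-1}=\frac{w\kappa}{\kappa-1}\ln\Big(1+\frac{\kappa-1}{w}\Big).$$

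*Proof Sketch:* Fix the stop set and compare its first member with its best member. If the first member is on a higher grid level, the gap $\lambda$ offsets part of the uncertainty $\kappa$. If they are on the same level, monotonicity applies with probability at least $1/w$. The grid width balances these two cases. Appendix A-1 has the details. □

The main result is that this constant cannot be improved, even with unlimited computation.

**Theorem 2 (Minimax Optimality).** *For every $w\ge1$ and every range, every randomized ranking algorithm has ratio at least $\rho_w(\kappa)$ on admissible profiles.*

*Proof Sketch:* We use entities whose values $a_i$ rise geometrically while their perceived relevances fall slightly. The user tolerates one unknown class, up to an unknown value. A list may interleave classes and values in any way, and the users who survive a prefix form a biased sample that the rest of the list can exploit. We first show that mixing classes does not help. We then find a linear potential on the survival probabilities whose decrease pays for the utility gained at each position. Appendix A-2 has the details. □

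One might hope to avoid the loss by learning from logs. This cannot help in the worst case if users differ and cannot be told apart.

**Corollary 1.** *For any probability distribution on admissible profiles, some fixed list $\pi$ has $\mathbb E_\gamma[V_\gamma(\pi)]\ge\mathbb E_\gamma[OPT_\gamma]/\rho_w(\kappa)$. No smaller constant has this property.*

*Proof.* Average Theorem 1 over profiles and fix the best outcome of the algorithm's random choices. For the converse, use the distribution constructed in Appendix A-2. □

## 5. Taxonomy of Assumptions

The table shows the best ratio under each combination of assumptions. In the last two rows there are at most $N$ entities.

| Known about abandonment | Deterministic | Randomized |
|---|---|---|
| Range and monotonicity | $\kappa$, if identical entities stay adjacent | $\rho_w(\kappa)$ |
| Range only | $\kappa$ | $\kappa$ |
| Monotonicity only, one class | $(1+o(1))N/\ln N$ | $\ln N+O(\ln\ln N)$ |
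| Neither | $N$ | $N/4+O(\sqrt N)$ |

### 5.1 Ranking with a Known Range

**Graded Relevance:** If $\underline\gamma=0$ and $c>0$, then $\theta_i=U_i$. For one class of documents, RCE becomes PRP applied to coarse relevance grades, with each grade ordered by perceived relevance. For ads, it orders by bands of cost per click, and within a band by click-through rate.

**Unrounded Click Efficiency:** As $\kappa\to1$ or $w\to\infty$, the grid becomes arbitrarily fine and RCE approaches the CE ranking with the guess $\underline\gamma$. In the first limit nothing is uncertain. In the second, monotonicity gives no useful comparisons.

The next theorem shows that both monotonicity and a departure from deterministic sorting are needed to improve on $\kappa$. Two entities are *identical* if they have the same class, utility and perceived relevance.

**Theorem 3.** *Fix a range.*

*(a) Sorting by $\theta_i$ has ratio at most $\kappa$ on all profiles in the range.*

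*(b) Without monotonicity, no randomized algorithm has a smaller ratio.*

*(c) Even for monotone profiles and one class, no deterministic algorithm that keeps identical entities adjacent has a smaller ratio.*

The proof is in Appendix A-3. Part (c) covers PRP, expected profit, and CE with any guessed abandonment curve, when ties are resolved by the entities' parameters.

### 5.2 Ranking without a Known Range

Without a range, the length of the list limits the loss. Abandonment probabilities far below $1/N$ have little effect, so RCE can be run with an artificial lower bound.

**Theorem 4.** *Suppose that there are at most $N$ entities and that the profile is known only to be monotone. Let $N\to\infty$.*

*(a) For fixed $w$, the best randomized ratio is $w\ln N+O(\ln\ln N)$. RCE achieves this when run with $\underline\gamma=1/(N\ln N)$ and $\kappa=1+N\ln N$.*

*(b) For $w=1$, the best ratio over all deterministic algorithms is $(1+o(1))N/\ln N$.*

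*Proof Sketch:* Part (a) reduces to the proofs of Theorems 1 and 2. In part (b), the lower bound makes the user leave at whichever entity is placed first. The upper bound sets aside entities of low value and builds a prefix with small total click probability from the rest. See Appendix A-4. □

**Theorem 5.** *For at most $N$ entities and arbitrary profiles, the best deterministic ratio is $N$. The best randomized ratio lies between $N/4$ and $N/4+\sqrt N+1$.*

The proof is in Appendix A-5. Thus randomization alone saves a factor of about four, and monotonicity alone saves a factor of about $\ln N$. Together they reduce the loss from linear to logarithmic.

## 6. Applying RCE Ranking to Ad Placement

Advertiser $i$ has a private value $v_i$ per click and submits a bid $b_i$. Social welfare is the expected utility with $U_i=v_i$. Truthful prices depend on the clicks an ad would receive in lower positions, and the search engine cannot compute these without $\gamma$. Following [2], we let the user's own clicks estimate them.

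Fix $\epsilon\in(0,1)$. The **RCE mechanism** works as follows.

1. Independently for each advertiser, set $z_i=b_i$ with probability $1-\epsilon$. Otherwise *resample* $z_i$ uniformly from $(0,b_i)$. An ad with bid zero is omitted.
2. Rank by RCE with $U_i=z_i$.
3. Charge $b_i$ for a click on ad $i$. If its bid was resampled, also pay the advertiser a rebate of $b_i\big(\frac{1-\epsilon}{\epsilon}+\ln\frac{b_i}{z_i}\big)$ for that click.

The net price of a click never exceeds the bid, although it can be negative.

For profit, suppose the values are independent with known distributions $F_i$ and positive densities on intervals $(0,\bar v_i)$. Suppose also that the distributions are *regular*, meaning that $\varphi_i(v)=v-(1-F_i(v))/F_i'(v)$ is nondecreasing. The *profit variant* takes bids in these intervals, uses $U_i=\varphi_i(z_i)$, and omits ads for which this is not positive.

**Theorem 6.** *For every profile, truthful bidding maximizes each advertiser's expected payoff in both variants, whatever the other bids are. For admissible profiles and truthful bids:*

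*(a) The RCE mechanism obtains in expectation at least a $(1-\epsilon)/\rho_w(\kappa)$ fraction of the optimal welfare.*

*(b) Under independent regular priors, the profit variant obtains at least the same fraction of the expected profit of any Bayesian truthful, individually rational mechanism that knows $\gamma$.*

*For either objective, no truthful, individually rational mechanism that does not know $\gamma$ can guarantee a fraction above $1/\rho_w(\kappa)$.*

*Proof Sketch:* Raising a bid only removes ads from the set ranked above the bidder. Clicks are therefore monotone in the bid, and the expected rebate equals the integral required for truthfulness. The bounds follow from Theorems 1 and 2. See Appendix A-6. □

## 7. RCE Ranking Considering Noise: Approximate Monotonicity

Monotonicity forces entities of one class with equal perceived relevance to have equal abandonment. We now remove this restriction. For $\beta\ge1$, call a profile **$\beta$-monotone** if, within each class,

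$$C_i\ge C_j\ \Longrightarrow\ c+\gamma_i\le\beta\,(c+\gamma_j).$$

For $c=0$, this says that the more attractive entity has at most $\beta$ times the abandonment of the less attractive one.

**Theorem 7.** *Fix a range and $1\le\beta<\kappa$. On $\beta$-monotone profiles in the range, the best randomized ratio is exactly $\beta\,\rho_w(\kappa/\beta)$. RCE attains it with grid width $\lambda=1+(\kappa/\beta-1)/w$.*

*Proof Sketch:* The upper bound is proved together with Theorem 1. For the lower bound, we take the hard instance for $\kappa/\beta$ and hide in it a sparse set of entities that are better by a factor $\beta$. See Appendix A-7. □

The ratio varies continuously from $\rho_w(\kappa)$ at $\beta=1$ to $\kappa$ as $\beta\to\kappa$. It stays strictly below $\kappa$ throughout, since it equals $\kappa\ln\lambda/(\lambda-1)$ with $\lambda>1$.

## 8. Conclusion and Future Work

We determined the worst-case cost of replacing abandonment probabilities by a range and a monotonicity assumption. The optimal ranking remains a sort. It rounds Click Efficiency at random and lets perceived relevance decide among similar entities of a class. The same ranking handles approximate monotonicity and supports an auction that is truthful in expectation.

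Three questions remain open. Our hard instances use abandonment curves with a jump, and a bound on the slope should permit better ratios. We have not found the best deterministic ratio for a known range when identical entities may be separated. Finally, our auction pays rebates, and we do not know whether $\rho_w(\kappa)$ can be approached with nonnegative prices.

## APPENDIX

### A-1 Proof of Theorem 1

We prove a more general statement, which is also used for Theorems 4 and 7.

**Lemma 2.** *Let $1\le\beta<\kappa$ and $\lambda=1+(\kappa/\beta-1)/w$. Run the three steps of RCE with this $\lambda$ and any scores $\theta_i>0$. Suppose that $CE_i=A\theta_if_i$ for a constant $A>0$, where*

*(i) $1/\kappa\le f_i\le1$ for all $i$, and*

*(ii) $\beta f_i\ge f_j$ whenever $i,j$ are in the same class and $C_i\ge C_j$.*

*Then $OPT_\gamma\le\frac{\kappa\ln\lambda}{\lambda-1}\,\mathbb E[V_\gamma(\pi)]$, and this factor equals $\beta\rho_w(\kappa/\beta)$.*

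*Proof.* Fix a nonempty stop set $S$. Let $i$ maximize CE over $S$, and let $e$ be the first member of $S$ in the random list. Then $CE_e\ge A\hat\theta_ef_e$. Condition on $\xi$, which fixes the rounded scores.

**Case 1:** Some member of $S$ has a larger rounded score than $i$. Then $\hat\theta_e\ge\lambda\hat\theta_i$, and (i) gives

$$\hat\theta_ef_e\ge\frac\lambda\kappa\,\hat\theta_if_i.$$

**Case 2:** No member does, so $\hat\theta_e=\hat\theta_i$. With probability $1/w$ the class of $i$ comes first in the class order. In that event $e$ is in the class of $i$ and $C_e\ge C_i$, so $f_e\ge f_i/\beta$ by (ii). Otherwise $f_e\ge f_i/\kappa$ by (i). Hence

$$\mathbb E[\hat\theta_ef_e\mid\xi]\ge\Big(\frac1{w\beta}+\frac{w-1}{w\kappa}\Big)\hat\theta_if_i=\frac\lambda\kappa\,\hat\theta_if_i.$$

The fractional part of $\log_\lambda\theta_i-\xi$ is uniform on $[0,1)$, so

$$\mathbb E[\hat\theta_i]=\theta_i\int_0^1\lambda^{-t}\,dt=\theta_i\,\frac{\lambda-1}{\lambda\ln\lambda}.$$

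Therefore $\mathbb E[CE_e]\ge\frac{\lambda-1}{\kappa\ln\lambda}CE_i$. Averaging over $S$ and applying Lemma 1 proves the bound. The formula for the factor follows from $\lambda-1=(\kappa/\beta-1)/w$. □

Now take a $\beta$-monotone profile in the range. Put $A=1$ and $f_i=(C_i+\underline\gamma)/(C_i+\gamma_i)$. For $g\ge\underline\gamma$, the fraction $(C+\underline\gamma)/(C+g)$ is nondecreasing in $C$ and nonincreasing in $g$. This gives (i).

If $i,j$ are in the same class and $C_i\ge C_j$, then

$$C_i+\gamma_i\le(C_i-c)+\beta(c+\gamma_j)\le\beta(C_i+\gamma_j).$$

Hence $\beta f_i\ge(C_i+\underline\gamma)/(C_i+\gamma_j)\ge f_j$, which is (ii). Theorem 1 is the case $\beta=1$. □

### A-2 Proof of Theorem 2

Let $\ell=c+\underline\gamma$, so that $c+\overline\gamma=\kappa\ell<1$. Recall that $\kappa-1=w(\lambda-1)$ and $1<\lambda\le\kappa$. Fix positive integers $m,n$, and put $r=\lambda^{1/m}$ and $x_j=r^{j-1}$ for $1\le j\le m+1$. Thus $x_1=1$ and $x_{m+1}=\lambda$.

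Each class contains $n$ copies of each *type* $j=1,\dots,m$. An entity of type $j$ has $C=c+\delta/j$ and $U=x_j/C$, so its value $a$ is $x_j$. For $1\le h\le w$ and $1\le y\le m$, the profile $(h,y)$ assigns abandonment $\underline\gamma$ to the entities of class $h$ with type at most $y$. It assigns $\overline\gamma$ to all other entities. These profiles are admissible for small $\delta>0$.

There are finitely many lists and profiles, and every expected utility is continuous in $\delta$. We may therefore compute in the limit $\delta\to0$, where every stop probability is $\ell$ or $\kappa\ell$. Give the profile $(h,y)$ the weight

$$p_y=\frac1{x_y}-\frac1{x_{y+1}}.$$

We will prove that every list $\pi$ satisfies

$$\sum_{h=1}^w\sum_{y=1}^mp_yV_{h,y}(\pi)\le\frac{1-1/\kappa}{\ell}.\tag{A-1}$$

**Step 1: Merging the classes.** Let $j_t$ be the type in position $t$, and let $Q_t(h,y)$ be the probability that this position is viewed under profile $(h,y)$. For $0\le y\le m$ define

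$$g_y(j)=\begin{cases}1&j\le y,\\ \kappa&j>y,\end{cases}\qquad R_t(y)=\prod_{s<t}\big(1-\ell\,g_y(j_s)\big).$$

Fix $t$ and $y\ge1$. Let $n_h$ count the entities above position $t$ that have class $h$ and type at most $y$. With $b=(1-\ell)/(1-\kappa\ell)>1$, we have

$$Q_t(h,y)=R_t(0)\,b^{n_h},\qquad R_t(y)=R_t(0)\prod_hb^{n_h}.$$

Since $\prod_hb^{n_h}\ge1+\sum_h(b^{n_h}-1)$, it follows that

$$\sum_hQ_t(h,y)\le R_t(y)+(w-1)R_t(0).$$

Put $p_0=(w-1)\sum_{y=1}^mp_y=(w-1)(1-1/\lambda)$. The left side of (A-1) is then at most

$$\sum_tx_{j_t}\sum_{y=0}^mp_yR_t(y).\tag{A-2}$$

**Step 2: The potential.** Define

$$\phi_0=\frac1\lambda-\frac1\kappa,\qquad\phi_y=\frac{x_{y+1}-x_y}{\lambda}\quad(1\le y\le m).$$

These numbers are nonnegative and sum to $1-1/\kappa$. For a type $j$ and $0\le z\le m$, let

$$D_j(z)=\sum_{y=z}^m\big(\phi_yg_y(j)-x_jp_y\big).$$

We check that $D_j(z)\ge0$ in every case. For $z\ge j$, the sums telescope to

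$$D_j(z)=1-\frac{x_z}\lambda-x_j\Big(\frac1{x_z}-\frac1\lambda\Big)=(x_z-x_j)\Big(\frac1{x_z}-\frac1\lambda\Big)\ge0.$$

In particular $D_j(j)=0$. For $1\le z\le j$, we therefore get

$$D_j(z)=\frac{\kappa(x_j-x_z)}\lambda-x_j\Big(\frac1{x_z}-\frac1{x_j}\Big)=(x_j-x_z)\Big(\frac\kappa\lambda-\frac1{x_z}\Big)\ge0.$$

Finally,

$$D_j(0)=(x_j-1)\Big(\frac\kappa\lambda-1\Big)+\kappa\phi_0-x_jp_0=\frac{x_j}\lambda\big[\kappa-\lambda-(w-1)(\lambda-1)\big]=0.$$

The numbers $R_t(y)$ are nonnegative and nondecreasing in $y$. With $R_t(-1)=0$, summation by parts gives

$$\sum_{y=0}^m\big(\phi_yg_y(j_t)-x_{j_t}p_y\big)R_t(y)=\sum_{z=0}^mD_{j_t}(z)\big(R_t(z)-R_t(z-1)\big)\ge0.$$

Also $\ell\,g_y(j_t)R_t(y)=R_t(y)-R_{t+1}(y)$. Hence

$$\ell\,x_{j_t}\sum_{y=0}^mp_yR_t(y)\le\sum_{y=0}^m\phi_y\big(R_t(y)-R_{t+1}(y)\big).$$

Summing over $t$ and using $R_1(y)=1$ bounds (A-2) by $\sum_y\phi_y/\ell$. This proves (A-1).

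**Step 3: The informed optimum.** Under profile $(h,y)$, put the $n$ copies of type $y$ from class $h$ first. This gives

$$OPT_{h,y}\ge x_y\,\frac{1-(1-\ell)^n}{\ell}.$$

Since $p_yx_y=1-1/r$, we obtain

$$\sum_{h=1}^w\sum_{y=1}^mp_y\,OPT_{h,y}\ge wm\Big(1-\frac1r\Big)\frac{1-(1-\ell)^n}{\ell}.$$

Inequality (A-1) also holds in expectation for a random list. So every algorithm has ratio at least

$$\frac{w\kappa}{\kappa-1}\;m\big(1-\lambda^{-1/m}\big)\big(1-(1-\ell)^n\big).\tag{A-3}$$

As $m,n\to\infty$, this tends to $\rho_w(\kappa)$. The normalized weights of the profiles $(h,y)$ give the distribution needed for Corollary 1. □

### A-3 Proof of Theorem 3

(a) Let $e$ be the first member of the stop set and $i$ any member. Then $CE_e\ge\theta_e/\kappa\ge\theta_i/\kappa\ge CE_i/\kappa$. Apply Lemma 1.

(b) For every $w$, the profiles of Appendix A-2 lie in the range. The ratio is therefore at least $\rho_w(\kappa)$ for all $w$, and $\rho_w(\kappa)\to\kappa$ as $w\to\infty$.

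(c) Use the instance of Appendix A-2 with $w=1$, so that $\lambda=\kappa$. The list begins with all $n$ copies of some type $j$. Later positions contribute at most $(1-\ell)^n\kappa/\ell$, which vanishes as $n\to\infty$.

If $j\ge2$, take $y=j-1$. The list earns at most $x_j/(\kappa\ell)+o(1)$, while the optimum is at least $x_{j-1}/\ell-o(1)$. If $j=1$, take $y=m$. The list earns at most $1/\ell+o(1)$, while the optimum is at least $x_m/\ell-o(1)$. In both cases the ratio is at least $\kappa/r-o(1)$. Let $m\to\infty$. □

### A-4 Proof of Theorem 4

**Randomized upper bound.** Let $\eta=1/(N\ln N)$, so that $\kappa=1+1/\eta$ and $\theta_i=a_i/(C_i+\eta)$. Given a monotone profile, consider the auxiliary profile with stop probabilities

$$\mu_i'=\frac{\mu_i+\eta}{1+\eta}\in[\mu_i,1].$$

We mark its quantities with primes. Since $1-\mu_i'=(1-\mu_i)/(1+\eta)$, every list satisfies $V'\le V\le(1+\eta)^{N-1}V'$. Moreover

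$$CE_i'=(1+\eta)\theta_if_i,\qquad f_i=\frac{C_i+\eta}{C_i+\eta+\gamma_i}.$$

We have $1/\kappa\le f_i\le1$ because $C_i+\gamma_i\le1$. Monotonicity gives condition (ii) of Lemma 2 with $\beta=1$. Applying that lemma to the auxiliary profile bounds the ratio by

$$(1+\eta)^{N-1}\rho_w(\kappa)=(1+\eta)^Nw\ln\Big(1+\frac1{w\eta}\Big)\le e^{1/\ln N}w\ln(1+N\ln N).$$

This is $w\ln N+O(\ln\ln N)$.

**Randomized lower bound.** Use Appendix A-2 with

$$c=0,\qquad\overline\gamma=\tfrac12,\qquad m=\lceil\ln^2N\rceil,\qquad n=\Big\lfloor\frac N{wm}\Big\rfloor,\qquad\underline\gamma=\frac{\ln N}n.$$

For large $N$ this is a range, and the instance has at most $N$ entities. We have $\ln\lambda=\ln N-3\ln\ln N+O(1)$ and $(1-\ell)^n\le1/N$. Also

$$m\big(1-\lambda^{-1/m}\big)\ge\ln\lambda-\frac{\ln^2\lambda}{2m}\ge\ln\lambda-\tfrac12.$$

So (A-3) is at least $w\ln N-O(\ln\ln N)$.

**Deterministic lower bound.** Let $R=\lfloor N/\ln N\rfloor$ and $a_i=(1+1/R)^{\max(0,i-R)}$ for $1\le i\le N$. Take $C_i=\delta/i$ and let $\delta\to0$. Profile $t$ has $\gamma_i=0$ for $i<t$ and $\gamma_i=1-C_i$ for $i\ge t$. It is monotone. Suppose the algorithm puts entity $i$ first.

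If $i\le R$, use profile $1$. The list earns $1$, and the optimum is $a_N$. For large $N$ we have $\ln a_N\ge(N-R)/(R+1)\ge\ln N-2\ge\ln R$.

If $i>R$, use profile $i$. The list earns $a_i$. In the limit, the order $1,2,\dots,N$ earns $\sum_{j\le i}a_j=(R+1)a_i-1\ge Ra_i$.

In both cases the ratio is at least $R$.

**Deterministic upper bound.** Scale so that $\max_ia_i=1$. Let $\tau_0=(\ln N)^3/N$ and $\Lambda=\ln(1/\tau_0)$, with $N$ large. Since

$$\int_{\tau_0}^1\Big(\frac1\tau\sum_{a_i<\tau}a_i\Big)\frac{d\tau}\tau\le\sum_ia_i\int_{a_i}^\infty\frac{d\tau}{\tau^2}\le N,$$

some $\tau\in[\tau_0,1]$ satisfies $\sum_{a_i<\tau}a_i\le\tau N/\Lambda$. Let $H=\{i:a_i\ge\tau\}$, which is nonempty.

Put $J=\lfloor\log_2N\rfloor+1$ and $k_j=\lfloor2^j/(4J)\rfloor$ for $0\le j<J$. Among the members of $H$ with $C_i\le2^{-j}$, let $X_j$ consist of the $k_j$ with largest $C_i$, or of all of them if there are fewer. The union $X=\bigcup_jX_j$ has $\sum_{i\in X}C_i\le1/4$. List $X$ by decreasing $C_i$, then the rest of $H$, then the remaining entities. Call this list $\pi$.

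Fix a monotone profile. Let $d\ge1$ be the largest integer such that at least $d$ members of $H$ have $\mu_i\le1/d$. At most $d$ members have $\mu_i\le1/(d+1)$. In any list, the other members of $H$ receive at most $d+1$ views in expectation, because the user stops at most once. Hence

$$OPT_\gamma\le2d+1+\frac{\tau N}\Lambda.$$

Choose $j$ with $2^j\le d<2^{j+1}$. At least $2^j>k_j$ members of $H$ have both $C_i\le2^{-j}$ and $\gamma_i\le2^{-j}$. So $|X_j|=k_j$, and one such member $i_0$ lies outside $X_j$. Every member of $X_j$ has perceived relevance at least $C_{i_0}$, and therefore so do the first $k_j$ entries of $\pi$. By monotonicity, these entries have abandonment at most $2^{-j}$.

Their stop probabilities thus sum to at most $1/4+k_j2^{-j}\le1/2$, so each is viewed with probability at least $1/2$. The first entry of $\pi$ is in $H$ and is always viewed. Therefore

$$V_\gamma(\pi)\ge\tau\max\Big(1,\frac{k_j}2\Big)\ge\frac{\tau(k_j+1)}3\ge\frac{\tau d}{24J}.$$

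Using $2d+1\le3d$ and $V_\gamma(\pi)\ge\tau$, the ratio is at most

$$\frac{72J}{\tau_0}+\frac N\Lambda=(1+o(1))\frac N{\ln N}.\qquad\square$$

### A-5 Proof of Theorem 5

**Deterministic rankings.** Putting the largest $a_i$ first gives ratio at most $N$. Conversely, take all $a_i=1$ and $C_i\to0$. Give the first entity of the list $\gamma_i=1-C_i$, and give all others $\gamma_i=0$. The list earns $1$, while placing that entity last earns $N$ in the limit.

**Randomized lower bound.** With the same entities, give $\gamma_i=1-C_i$ to a uniformly random set of $k=\lfloor N/2\rfloor$ entities and $\gamma_i=0$ to the rest. In any fixed list, the first chosen entity has expected position $(N+1)/(k+1)$, and this bounds the expected utility. The optimum tends to $N-k+1$. The ratio is at least $(N-k+1)(k+1)/(N+1)\ge N/4$.

**Randomized upper bound.** Use the Plackett–Luce order with weights $a_i$. That is, draw independent exponential variables with rates $a_i$ and sort them increasingly.

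The utility of a list is the expectation, over $S$, of the sum of $a_i$ over entities with no member of $S$ above them. Fix $S$, and let $B=\sum_{i\in S}a_i$ and $G=\sum_{i\notin S}a_i$. For any list that sum is at most $G+\max_ia_i$. For our random list its expectation is

$$W=\sum_i\frac{a_i^2}{d_i},\qquad\text{where }d_i=\sum_{j\in S\cup\{i\}}a_j.$$

Since $\sum_id_i\le NB+G$, the Cauchy–Schwarz inequality gives $W\ge(B+G)^2/(NB+G)$. Together with $G(NB+G)\le(N/4+1)(B+G)^2$, this yields $G\le(N/4+1)W$.

Also $d_i\le B+G\le\sqrt N\,\|a\|_2$, so $W\ge\|a\|_2/\sqrt N\ge\max_ia_i/\sqrt N$. Add the two bounds and average over $S$. □

### A-6 Proof of Theorem 6

**Truthfulness.** Fix a profile, an advertiser and the other bids. Let $x(z)$ be the probability that the ad is clicked when $z_i=z$, averaged over all other randomness. The tie-breaking order of RCE does not depend on bids. So for each outcome of that randomness, raising $z$ keeps a displayed ad displayed and can only shrink the set of ads above it. Hence $x$ is nondecreasing in both variants.

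At bid $b$ the click probability is

$$y(b)=(1-\epsilon)x(b)+\epsilon\int_0^1x(tb)\,dt,$$

which is also nondecreasing. The expected rebate is

$$\int_0^bx(z)\Big(1-\epsilon+\epsilon\ln\frac bz\Big)dz=\int_0^by(s)\,ds,$$

where the equality follows by exchanging the order of integration. An advertiser with value $v$ thus has expected payoff $(v-b)y(b)+\int_0^by(s)\,ds$. Bidding $v$ in place of $b$ changes it by $\int_b^v(y(s)-y(b))\,ds\ge0$.

**Welfare.** Write $OPT(u)$ for the optimum under a utility vector $u\ge0$, and $\rho=\rho_w(\kappa)$. Since $v_i\ge z_i$, Theorem 1 gives expected welfare at least $\mathbb E[OPT(z)]/\rho$. Evaluate the list that is optimal for $v$ under the utilities $z$. Each $z_i$ equals $v_i$ with probability at least $1-\epsilon$, so $\mathbb E[OPT(z)]\ge(1-\epsilon)OPT(v)$.

**Profit.** We use Myerson's identity [12]. In a Bayesian truthful mechanism with independent values, the expected payment of advertiser $i$ is $\mathbb E[\varphi_i(v_i)\mathbf 1\{i\text{ is clicked}\}]$ minus that advertiser's expected payoff at value zero.

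Under individual rationality the subtracted term is nonnegative. So even a mechanism that knows $\gamma$ earns at most $\mathbb E[OPT(\varphi(v)^+)]$. In our mechanism the subtracted term is zero, and $\varphi_i(v_i)\ge\varphi_i(z_i)>0$ for every displayed ad. By Theorem 1 applied to the displayed ads, and the same comparison as for welfare, its profit is at least

$$\frac{\mathbb E[OPT(\varphi(z)^+)]}\rho\ge\frac{1-\epsilon}\rho\,\mathbb E[OPT(\varphi(v)^+)].$$

**Optimality.** On truthful bids, a mechanism that does not know $\gamma$ produces a random list whose distribution does not depend on $\gamma$. For welfare, Theorem 2 applies directly.

For profit, fix an instance from Appendix A-2 with utilities $U_i$, and use the regular priors $F_i(v)=(v/U_i)^k$ on $(0,U_i)$. By individual rationality, expected profit is at most expected welfare. This in turn is at most the expected utility of the list under $U$.

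A mechanism that knows $\gamma$ can post prices $(1-k^{-1/2})U_i$ and show the accepting ads in CE order. As $k\to\infty$, all advertisers accept with probability tending to one, so its profit tends to $OPT(U)$. The lower bound of Appendix A-2 therefore carries over. □

### A-7 Proof of Theorem 7

The upper bound was proved in Appendix A-1.

For the lower bound, let $\ell=c+\underline\gamma$. Apply the construction of Appendix A-2 to the narrower range whose lower abandonment bound is $\beta\ell-c$. Its two stop probabilities are $\beta\ell$ and $\kappa\ell$. Its uncertainty factor is $\kappa/\beta$, and $\lambda=1+(\kappa/\beta-1)/w$. Use $n=s^3$ copies of each type in each class, and again compute in the limit $\delta\to0$.

Modify the profile $(h,y)$ by choosing $s$ of the copies of type $y$ in class $h$ uniformly at random and lowering their abandonment to $\underline\gamma$. This divides $c+\gamma_i$ by $\beta$ for the chosen copies and leaves all other entities unchanged. The modified profile is therefore $\beta$-monotone and lies in the original range. Placing the chosen copies first shows that its optimum is at least $x_y(1-(1-\ell)^s)/\ell$.

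Fix a list. Its first $s$ positions contain a chosen copy with probability at most $s\cdot s/s^3=1/s$. Its utility never exceeds $\lambda/\ell$, and the positions after the first $s$ contribute at most $(1-\ell)^s\lambda/\ell$. So the modification raises its expected utility by at most

$$\frac\lambda\ell\Big(\frac1s+(1-\ell)^s\Big),$$

which tends to zero uniformly over lists as $s\to\infty$.

By (A-1) for the narrower range, the weighted sum of the list's expected utilities under the modified profiles is at most $(1-\beta/\kappa)/(\beta\ell)+o(1)$. The weighted sum of the optima is at least $wm(1-\lambda^{-1/m})/\ell-o(1)$. Letting $s\to\infty$ and then $m\to\infty$, every randomized algorithm has ratio at least

$$\frac{\beta\,w\ln\lambda}{1-\beta/\kappa}=\beta\,\rho_w(\kappa/\beta).\qquad\square$$
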